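# INVERTING RANDOM COEFFICIENTS LOGIT DEMAND WITH A NEWTON ITERATION THAT SQUARES ITS ERROR AT EVERY STEP

Claude

*Autonomous unpublished manuscript*

The estimator of Berry, Levinsohn, and Pakes (1995) requires repeated inversion of the market share equations. The usual contraction becomes slow, and its stopping rule unreliable, as its Lipschitz constant approaches one. We show that Newton's method, applied without damping to a rescaled form of the equations, has neither defect. From a closed-form starting point, and in exact arithmetic, the largest relative error in the exponentiated mean utilities satisfies $e_{k+1}\le e_k^2$ at every step. This holds for any taste distribution with finite mean exponentiated utilities, including any set of simulation draws, and the constant one is sharp. An initial error $D$ in mean utilities falls to $\epsilon$ within $\lceil D/\log 2+\log_2\log(2/\epsilon)\rceil$ steps. In the worst case over taste distributions and numbers of products, every deterministic method that uses only shares and their Jacobian needs order $D/\log D$ evaluations. The error bound extends to nested logit, to a durable goods Bellman equation on a finite grid, where the step count is independent of the discount factor, and to finite-horizon durable goods demand under perfect foresight.

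KEYWORDS: Demand inversion, Newton's method, global quadratic convergence, matrix scaling, durable goods.

## 1. INTRODUCTION

MUCH EMPIRICAL WORK ON DIFFERENTIATED PRODUCTS rests on one numerical operation: finding the mean utilities $\delta$ at which predicted market shares $s(\delta)$ equal observed shares $S$. Berry (1994) showed that the solution is unique, and Berry, Levinsohn, and Pakes (1995; hereafter BLP) supplied a contraction mapping that finds it. The nested fixed point (NFP) algorithm runs this contraction in every market at every trial value of the parameters.

Dubé, Fox, and Su (2012; hereafter DFS) showed that two problems with NFP are governed by the Lipschitz constant $L$ of the contraction. When $L$ is near one, an inversion takes thousands of iterations. Moreover, stopping at tolerance $\epsilon_{\rm in}$ passes an error of order $\epsilon_{\rm in}L/(1-L)$ to the objective function and its gradient. Forward-looking consumers add a second inner loop, which slows as the discount factor rises. DFS proposed handing the equations to a Newton-type solver, as a mathematical program with equilibrium constraints (MPEC). In their experiments, its running time barely responded to $L$. This raises the question of whether some method is provably reliable from the first step, quadratically convergent, and unaffected by $L$.

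Our first objective is to give such a method. It is the iteration

$$q=\big[\nabla s(\delta)+\operatorname{diag}(S-s(\delta))\big]^{-1}\big(S-s(\delta)\big),\qquad \delta_j^+=\delta_j-\log(1-q_j).\tag{1}$$

This is Newton's method for the equations $y_j(S_j-s_j)=0$ in the unknowns $y_j=e^{-\delta_j}$. Let $\delta^*$ be the solution, and let $e(\delta)=\max_j(1-e^{\delta_j-\delta_j^*})$. Start at any point where no product's predicted share exceeds its observed share; one such point has a closed form. We prove that the iterates increase to $\delta^*$ and that

$$e(\delta^+)\le e(\delta)^2<1\tag{2}$$

at every step. The inequality involves no feature of the market. It is the same for all taste distributions, numbers of products, and outside shares. The stopping rule is equally free of constants: a step no longer than $\epsilon_{\rm in}\le1/4$ leaves an error of at most $2\epsilon_{\rm in}^2$.

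Our second objective is to determine how much further one can go. By (2), the number of steps is at most linear in the initial error $D=\|\delta^*-\delta^0\|_\infty$, plus a doubly logarithmic term for accuracy. We prove that, when the number of products may grow, no deterministic method based on shares and Jacobians improves the worst-case dependence on $D$ by more than a factor of order $\log D$.

The proof of (2) uses only a pair of inequalities that survive logit choice, averaging, and aggregation over consumers. It therefore extends to other models. For the durable goods model of DFS on a finite grid, we bound the number of steps in both inner loops uniformly in the discount factor. We also treat nested logit and a perfect foresight model in which value functions depend on the unknown mean utilities.

Earlier guarantees for the inner loop are either global but not quadratic, or quadratic but local. Reynaerts, Varadhan, and Nash (2012) and Conlon and Gortmaker (2020) compared Newton-type and accelerated methods numerically. Lee and Seo (2016) sharpened the error analysis of DFS and showed that a Newton inner loop has a smaller error bound. Iaria and Wang (2025) established local quadratic convergence. Li (2018) obtained global convergence from a convex formulation and trust regions. Fukasawa (2024) reduced the sensitivity of the contraction to the outside share by adding a correction term.

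With finitely many consumer types, share inversion is the matrix scaling problem (see Bonnet et al. (2022)). The closest complexity results are the box-constrained Newton methods of Cohen et al. (2017) and Allen-Zhu et al. (2017). Up to logarithmic factors, they solve order $D\log(1/\epsilon)$ constrained quadratic subproblems to make the *residual* small. We solve order $D+\log\log(1/\epsilon)$ linear systems and control the error in the *solution*, with no condition number. We count steps, and we do not claim to improve the asymptotic running time of flow algorithms that work directly on the entries of the matrix (Chen et al. (2022)).

Two ingredients are borrowed. Monotone convergence of Newton's method for concave monotone systems is classical (Ortega and Rheinboldt (1970, Section 13.3)). Componentwise comparison arguments have been used to bound its speed on polynomial systems (Esparza, Kiefer, and Luttenberger (2010), Etessami, Stewart, and Yannakakis (2012)). The new step is to use concavity in two reciprocal coordinate systems at once. One prevents the iteration from overshooting, and the other forces it to make progress.

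Sections 2 and 3 describe the model and the estimator. Section 4 analyzes the iteration, Section 5 gives the lower bound, and Section 6 contains the extensions. Section 7 concludes. All proofs are collected in Appendix A.

## 2. THE DEMAND MODEL

Markets can be inverted separately, so we consider one market with products $j=1,\dots,J$ and an outside good $0$. A consumer's utility from alternative $j$ is $\delta_j+\mu_j+\varepsilon_j$, where $\delta_0=\mu_0=0$ and the $\varepsilon_j$ are independent Type I extreme value shocks. The term $\mu_j$ varies across consumers. In BLP, it is the inner product of the characteristics of $j$ with the consumer's deviation from mean tastes.

Write $a_j=e^{\mu_j}$. We permit $a_j=0$, which means that the consumer does not consider $j$. Let $E$ denote expectation under the distribution $F$ of $(a_1,\dots,a_J)$. Our only restriction on $F$ is that $0<E[a_j]<\infty$ for each $j$. Thus $F$ may be the exact distribution generated by normal random coefficients, a set of simulation draws, or a quadrature rule with positive weights.

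Choice probabilities and shares are

$$p_j(\delta)=\frac{a_je^{\delta_j}}{1+\sum_{k=1}^Ja_ke^{\delta_k}},\qquad s_j(\delta)=E[p_j(\delta)].$$

Let $p=(p_1,\dots,p_J)'$ and $p_0=1-\sum_jp_j$. Then $\nabla s=\operatorname{diag}(s)-E[pp']$.

The observed shares satisfy $S_j>0$ and $S_0=1-\sum_jS_j>0$. We assume that $s(\delta^*)=S$ has a solution, which is automatic when the $a_j$ are positive (Berry (1994)).

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is a vector of ones. Inequalities, exponentials, logarithms, and the product $\circ$ act on vectors componentwise. Arithmetic is exact.

## 3. THE BLP ESTIMATOR AND ITS INNER LOOP

In estimation, $F$ depends on parameters $\theta$. The demand shocks $\xi$ are obtained by subtracting a linear index of characteristics from $\delta^*(\theta)$. The GMM objective $Q$ is a quadratic form in $\xi$. To evaluate $Q$ and its gradient, one needs $\delta^*(\theta)$ and its derivative $-(\nabla s)^{-1}\partial_\theta s$.

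BLP's inner loop iterates

$$\Phi(\delta)=\delta+\log S-\log s(\delta).\tag{3}$$

The Jacobian of $\Phi$ is the nonnegative matrix $\operatorname{diag}(s)^{-1}E[pp']$, whose $j$th row sums to $1-E[p_jp_0]/s_j<1$. At the solution, $\sum_jE[p_jp_0]\le S_0$. Hence any Lipschitz constant of $\Phi$ near $\delta^*$ satisfies $L\ge1-S_0/(1-S_0)$, and $L$ tends to one as the outside share vanishes.

Newton's method applied directly to $s(\delta)=S$ is not a safe replacement. With one product, no heterogeneity, and $S_1=1/2$, it reads $\delta^+=\delta-\sinh\delta$. This diverges whenever $|\delta|\ge3$.

## 4. A THEORETICAL ANALYSIS OF THE RESCALED NEWTON ITERATION

We first isolate the property of (3) that drives the results and prove a general theorem. We then apply it to the number of steps and to the error passed to the outer loop.

### 4.1. Error in One Step

Call a differentiable function $g:\mathbb R^n\to\mathbb R$ *moderate* if, at every $x$, its gradient $P$ is a nonnegative row vector with $P\mathbf 1\le1$, and for every $h$,

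$$-\log\big(1+P(e^{-h}-\mathbf 1)\big)\ \le\ g(x+h)-g(x)\ \le\ \log\big(1+P(e^{h}-\mathbf 1)\big).\tag{4}$$

The right inequality says that $e^{g}$ is concave in $e^{x}$. The left says that $e^{-g}$ is concave in $e^{-x}$.

**LEMMA 1:** *Constants and coordinate functions are moderate. Adding a constant and taking a finite convex combination preserve moderateness. Let $(g_i)$ be a measurable family of moderate functions, let $m$ be a positive measure, and let $0<|\kappa|\le1$. If the integral is positive and finite, then*

$$g=\kappa^{-1}\log\int e^{\kappa g_i}\,dm(i)$$

*is moderate. Its gradient is the average of the gradients of the $g_i$ with weights proportional to $e^{\kappa g_i}dm(i)$.*

Each consumer's inclusive value $V=\log(1+\sum_ka_ke^{\delta_k})$ is moderate, by the case $\kappa=1$. The components of (3) are

$$\Phi_j(\delta)=\log S_j-\log E\big[a_je^{-V}\big],$$

so they are moderate by the case $\kappa=-1$.

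Now let $\Phi:\mathbb R^n\to\mathbb R^n$ be any map with moderate components. Call $x$ a *lower point* if $x\le\Phi(x)$. At a lower point, set $P=\nabla\Phi(x)$ and $\rho=e^{x-\Phi(x)}$, and define

$$q=\big[I-\operatorname{diag}(\rho)P\big]^{-1}(\mathbf 1-\rho),\qquad x^+=x-\log(\mathbf 1-q).\tag{5}$$

This is the Newton step for the equation $y=e^{-\Phi(-\log y)}$ in the unknown $y=e^{-x}$. For $D\ge0$ and $0<\epsilon\le1/2$, put

$$N(D,\epsilon)=\Big\lceil \frac{D}{\log2}+\log_2\log\frac2\epsilon\Big\rceil .$$

**THEOREM 2:** *Suppose that $\Phi$ has moderate components, that every row sum of $\nabla\Phi$ is less than one at every point, and that $\Phi(x^*)=x^*$. Let $e(x)=\max_j(1-e^{x_j-x_j^*})$. At every lower point $x$, the step (5) is well defined, and:*

*(i) $x^+$ is a lower point and $x\le\Phi(x)\le x^+\le x^*$;*

*(ii) $e(x^+)\le e(x)^2$;*

*(iii) $e(x^+)\le\big(e^{\|x^+-x\|}-1\big)^2$.*

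*From a lower point within distance $D$ of $x^*$, the iterates are within distance $\epsilon$ of $x^*$ after $N(D,\epsilon)$ steps.*

The row sums may be arbitrarily close to one. Standard analyses of Newton's method bound the inverse matrix and the linearization error separately, which introduces a factor $1/(1-L)$. We instead bound the image of the error under that matrix by a multiple of the residual, component by component. The inverse is nonnegative, so it preserves the comparison, and its size never enters.

### 4.2. The Number of Steps

For the map (3), we have $\rho_j=s_j/S_j$. The lower points are those with $s(\delta)\le S$, and (5) becomes (1). Since $p_j\le a_je^{\delta_j}$, the point

$$\delta_j^0=\log S_j-\log E[a_j]\tag{6}$$

is a lower point.

To bound its distance from $\delta^*$, say that *heterogeneity is at most $R$* in either of two cases:

- Each difference $\mu_j-\mu_k$, $0\le j,k\le J$, ranges across consumers over an interval of length at most $R$.
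- The vector $\mu$ is jointly normal, and each such difference has variance at most $R$.

**THEOREM 3:** *In the model of Section 2, start (1) at any point with $s(\delta)\le S$. The iterates increase to $\delta^*$, and (2) holds at every step. The constant one in (2) cannot be lowered.*

*If heterogeneity is at most $R$ and the start is (6), then accuracy $\|\delta-\delta^*\|\le\epsilon$ is reached within $N(R+\log(1/S_0),\epsilon)$ steps. If the alternative with the largest share is first relabeled as the outside good, it is reached within $N(R+\log(J+1),\epsilon)$ steps, whatever the observed shares.*

The last bound stays fixed as $S_0\to0$ and $L\to1$. This establishes, for the inversion, the kind of invariance that DFS observed for MPEC.

The one-product model without heterogeneity shows the size of the gain. There the contraction gives exactly $e^+=S_1e$, while (1) gives exactly $e^+=S_1e^2$. As a numerical illustration of the theorem, $R=10$ and $S_0=0.35$ guarantee an error below $10^{-14}$ in 21 steps.

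The matrix in (1) equals $\operatorname{diag}(S)-E[pp']$. It is the usual Jacobian, with observed shares replacing predicted shares in the diagonal term. With $n_s$ draws, a step costs $O(n_sJ^2+J^3)$ operations, against $O(n_sJ)$ for a step of the contraction.

### 4.3. Error Passed to the Outer Loop

Part (iii) of Theorem 2 bounds the error by the length of the last step, which the researcher observes. The derivative of the inverse inherits this accuracy.

**PROPOSITION 4:** *Run (1) from a lower point, and stop when $\|\delta^+-\delta\|\le\epsilon_{\rm in}$, where $\epsilon_{\rm in}\le1/4$. Then*

$$\|\delta^+-\delta^*\|\le2\epsilon_{\rm in}^2 .$$

*Suppose also that there are finitely many consumer types $i$ with fixed weights, and that each $\mu_{ij}$ is finite and differentiable in a scalar parameter $\theta$, with $|\partial_\theta(\mu_{ij}-\mu_{ik})|\le K$ for $0\le j,k\le J$. Then $\gamma(\delta)=-(\nabla s)^{-1}\partial_\theta s$ satisfies*

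$$\|\gamma(\delta^*)\|\le JK,\qquad\|\gamma(\delta^+)-\gamma(\delta^*)\|\le16J^2K\epsilon_{\rm in}^2 .$$

Because $Q$ is quadratic in $\xi$, the errors in $Q$ and its gradient are $O(\epsilon_{\rm in}^2)$. The constants depend on $J$, $K$, the characteristics, the instruments, the weighting matrix, and the size of $\xi$. They do not involve $L$. The corresponding bounds in Lemma 1 of DFS are $O(\epsilon_{\rm in}L/(1-L))$.

The tolerance $10^{-4}$ produced badly wrong estimates in their experiments. Used with (1), it certifies the mean utilities to within $2\times10^{-8}$.

## 5. A LOWER BOUND ON THE NUMBER OF EVALUATIONS

Line searches, trust regions, and acceleration schemes all learn about demand by evaluating shares and perhaps their Jacobian. The next theorem limits what any deterministic method of this kind can guarantee.

**THEOREM 5:** *There is an absolute constant $C$ with the following property. For each $N\ge2$, there are shares $S$ and a point $\delta^0$, with $J=(N+1)(N+2)$ products, such that the following holds. Take any deterministic algorithm that learns about $F$ only from the exact values of $s$ and $\nabla s$ at $N$ adaptively chosen points. Then there is a distribution $F$, as in Section 2, for which $\delta^*$ exists,*

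$$s(\delta^0)\le S,\qquad\|\delta^*-\delta^0\|\le CN\log N,$$

*and the output of the algorithm is at distance greater than one from $\delta^*$.*

Thus order $D/\log D$ evaluations may be needed to reduce an error of $D$ to one. On the same markets, (1) needs $O(D)$.

The construction arranges products in layers, with consumers who consider only some products. One product in each layer has a high mean utility. A query can identify it only by giving the highest mean utility in the preceding layer to that layer's high product. The algorithm therefore advances by one layer per query. The theorem does not apply to algorithms that inspect $F$ directly.

## 6. EXTENSION: DYNAMIC AND NESTED DEMAND MODELS

### 6.1. Durable Goods With Two Inner Loops

In the dynamic model of DFS, a consumer leaves the market after buying. Let $\beta\in(0,1)$ be the discount factor. On a finite grid of price states $z$, each consumer type's value of waiting solves

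$$v(z)=\beta\sum_\omega\pi(\omega\mid z)\log\big(e^{v(z(\omega))}+e^{U(\omega)}\big).\tag{7}$$

Here $\omega$ ranges over finitely many outcomes for the next period, $z(\omega)$ is the resulting state, and $U(\omega)$ is the logarithm of the sum of exponentiated purchase utilities.

Given the value functions, shares are inverted one period at a time. The problem in period $t$ is that of Section 2, with $\mu_{ijt}-v_i(z_t)$ in place of $\mu_{ij}$ and with the distribution of consumers who remain in the market.

**THEOREM 6:** *Suppose that $U(\omega)\in[\underline U,\underline U+\Delta]$ for all outcomes and types. Let $\underline v$ solve the scalar equation $\underline v=\beta\log(e^{\underline v}+e^{\underline U})$.*

*(i) Theorem 2 applies to (7). Started at $\underline v\mathbf 1$, iteration (5) reaches accuracy $\epsilon$ within $N(\Delta,\epsilon)$ steps.*

*(ii) Suppose that each difference $\mu_{ijt}-\mu_{ikt}$, $0\le j,k\le J$, ranges across types over an interval of length at most $R$. Given the exact or computed value functions and the current type weights, iteration (1) started at (6) solves the period $t$ share equations to accuracy $\epsilon$ within $N(R+\Delta+\log(1/S_{0t}),\epsilon)$ steps.*

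Neither bound depends on $\beta$, the number of states, or the transition probabilities. The theorem does not cover the Chebyshev approximation used in the experiments of DFS, because polynomial projection need not preserve monotonicity.

### 6.2. Perfect Foresight and Nested Logit

When consumers anticipate future mean utilities, the value functions depend on the unknowns, as in Gowrisankaran and Rysman (2012). The periods can then no longer be inverted one at a time.

We consider the case of a single purchase, perfect foresight, horizon $H$, and $\beta\in(0,1]$. With $u_{jt}=\delta_{jt}+\mu_{jt}$, a consumer's values satisfy

$$V_t=\log\Big(e^{\beta V_{t+1}}+\sum_je^{u_{jt}}\Big),\qquad V_{H+1}=0 .$$

She buys product $j$ in period $t$ with probability

$$p_{jt}=e^{u_{jt}-V_t}\prod_{k<t}e^{\beta V_{k+1}-V_k}.$$

The equations are $s_{jt}=E[p_{jt}]=S_{jt}$. Sales are measured as fractions of the initial population, and $S_0$ is the fraction that never buys. We regard each pair $(j,t)$ as a product and set

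$$\tau_t=\beta^{t-H},\qquad x_{jt}=\tau_t\delta_{jt},\qquad\Phi_{jt}(x)=x_{jt}+\tau_t\log(S_{jt}/s_{jt}).\tag{8}$$

The static random coefficients nested logit model has a similar structure. Let $\lambda\in(0,1]$ be the nesting parameter, and let $u_j=\delta_j+\mu_j$. For product $j$ in nest $g$,

$$I_g=\lambda\log\sum_{k\in g}e^{u_k/\lambda},\qquad V=\log\Big(1+\sum_ge^{I_g}\Big),\qquad p_j=e^{(u_j-I_g)/\lambda}e^{I_g-V}.$$

Here we use the damped contraction of Grigolon and Verboven (2014), written as

$$x=\delta/\lambda,\qquad\Phi(x)=x+\log S-\log s.\tag{9}$$

**THEOREM 7:** *In either model, suppose that all observed shares, including $S_0$, are positive, and that*

$$\Lambda=\max_j\log\frac{E[e^{\mu_j}]\,E[e^{-\mu_j}]}{S_0S_j}<\infty,$$

*where the maximum is over all products. Then the share equations have a solution, (6) gives a lower point, and Theorem 2 applies to (8) and (9). Started at (6), iteration (5) determines all mean utilities to accuracy $\epsilon$ within $N(\beta^{1-H}\Lambda,\epsilon)$ steps under perfect foresight, and within $N(\Lambda/\lambda,\epsilon)$ steps under nested logit.*

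The perfect foresight bound improves as consumers become more patient. For $\beta=0.99$ and $H=50$, the factor $\beta^{1-H}$ is below $1.7$. The bound is weak when $\beta^H$ is small.

## 7. CONCLUSIONS

The dependence of the inner loop on the Lipschitz constant is avoidable. After a change of variables, Newton's method converges from a closed-form start and squares its relative error at every step. The length of its last step certifies its accuracy. Among deterministic methods that use shares and Jacobians, its worst-case dependence on the initial error is optimal up to a logarithm.

The results have three limits. They assume exact arithmetic, and rounding error in the shares still restricts the attainable accuracy in a badly conditioned market. They count steps, and we report no timing experiments. Finally, they concern the equilibrium equations at given parameters, not the nonconvex search over those parameters.

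With the parameters held fixed, a full Newton step on the MPEC constraints $y_j(S_j-s_j)=0$ is exactly (1). Whether this form of the constraints also improves the joint search is an open question.

## APPENDIX A: PROOFS

**PROOF OF LEMMA 1:** For a constant or a coordinate function, both inequalities in (4) are equalities. Adding a constant changes nothing.

For the remaining operations, fix $x$. Let $\tilde m$ be the probability measure proportional to $e^{\kappa g_i(x)}dm(i)$. Put $c_i=g_i(x+h)-g_i(x)$ and $P_i=\nabla g_i(x)$. Since $|c_i|\le\|h\|$, we may differentiate under the integral. This gives $P=\int P_i\,d\tilde m$, which is nonnegative and sums to at most one. Moreover,

$$g(x+h)-g(x)=\kappa^{-1}\log\int e^{\kappa c_i}d\tilde m .$$

A convex combination is the case $\kappa=0$, in which the right side is $\int c_i\,d\tilde m$ and $\tilde m$ is given by the weights. Power means increase with their exponent, so

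$$-\log\int e^{-c_i}d\tilde m\ \le\ g(x+h)-g(x)\ \le\ \log\int e^{c_i}d\tilde m .$$

By (4) for $g_i$, we have $e^{\pm c_i}\le1+P_i(e^{\pm h}-\mathbf 1)$. Integrating gives (4) for $g$. *Q.E.D.*

**PROOF OF THEOREM 2:** Let $A=I-\operatorname{diag}(\rho)P$. Since $0<\rho\le\mathbf 1$ and the row sums of $P$ are below one,

$$A^{-1}=\sum_{k\ge0}(\operatorname{diag}(\rho)P)^k\ge I$$

entrywise. Hence $q\ge\mathbf 1-\rho\ge0$. Also $A(\mathbf 1-q)=\rho\circ(\mathbf 1-P\mathbf 1)>0$, so $\mathbf 1-q>0$. The step is therefore well defined, and $x^+\ge x-\log\rho=\Phi(x)$.

*Part (i).* The equation $Aq=\mathbf 1-\rho$ can be written as $\mathbf 1-q=\rho\circ(\mathbf 1-Pq)$. Apply the left inequality of (4) with $h=x^+-x$, for which $e^{-h}-\mathbf 1=-q$:

$$\Phi(x^+)\ge\Phi(x)-\log(\mathbf 1-Pq)=x-\log(\mathbf 1-q)=x^+ .$$

So $x^+$ is a lower point.

Let $d=x^*-x$, so that $\Phi(x^*)-\Phi(x)=d+\log\rho$. Put $u=\mathbf 1-e^{-d}$. The left inequality of (4) with $h=d$ gives $\mathbf 1-u\le\rho\circ(\mathbf 1-Pu)$, that is, $Au\ge\mathbf 1-\rho$. Multiplying by $A^{-1}$ gives $u\ge q$, which is equivalent to $x^*\ge x^+$. In particular, $d\ge0$.

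*Part (ii).* Put $\varphi=e^d-\mathbf 1$ and $M=e^{\|d\|}$. Then $0\le\varphi_j\le M-1$ and $e(x)=1-1/M$. The right inequality of (4) with $h=d$ gives

$$\rho_j(1+\varphi_j)\le1+(P\varphi)_j .$$

Consequently,

$$\begin{aligned}(A\varphi)_j&\le\varphi_j-\rho_j\big[\rho_j(1+\varphi_j)-1\big]\\&=(1-\rho_j)\big[(1+\rho_j)\varphi_j+\rho_j\big]\\&\le(2M-1)(1-\rho_j).\end{aligned}$$

Multiplying by $A^{-1}$ yields

$$\varphi\le(2M-1)\,q.\tag{10}$$

It follows that, for every $j$,

$$e^{x_j^*-x_j^+}=e^{d_j}(1-q_j)\le\frac{e^{d_j}(2M-e^{d_j})}{2M-1}\le\frac{M^2}{2M-1}.$$

Therefore $e(x^+)\le1-(2M-1)/M^2=(1-1/M)^2$.

*Part (iii).* Choose $j$ with $\varphi_j=M-1$. By (10),

$$e^{x_j^+-x_j}=\frac1{1-q_j}\ge\frac{2M-1}{M}=1+e(x).$$

So $e(x)\le e^{\|x^+-x\|}-1$, and (iii) follows from (ii).

*The number of steps.* After $k$ steps, the relative error satisfies

$$e_k\le(1-e^{-D})^{2^k}\le\exp(-2^ke^{-D}).$$

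For $k\ge N(D,\epsilon)$, this is at most $\epsilon/2$. The distance to $x^*$ is then $-\log(1-e_k)\le2e_k\le\epsilon$. *Q.E.D.*

We use one further fact below. *If $\Phi$ has moderate components and its set of lower points is nonempty and bounded above, then it has a fixed point.* Indeed, $\Phi$ is continuous and nondecreasing. Its iterates from a lower point form a nondecreasing sequence of lower points, whose limit is fixed.

**PROOF OF THEOREM 3:** Sections 3 and 4.1 verify the hypotheses of Theorem 2 for the map (3). Multiplying $Aq=\mathbf 1-\rho$ by $\operatorname{diag}(S)$ gives

$$(\operatorname{diag}(S)-E[pp'])\,q=S-s,$$

which is (1). This proves monotone convergence and (2).

For sharpness, take $J=1$ and $a_1=1$, and let $w=e^{\delta}$. Then $w^*=S_1/S_0$, and (1) gives $w^+=S_1(1+w)^2-w^2$. Hence $w^*-w^+=S_0(w^*-w)^2$, or $e(\delta^+)=S_1e(\delta)^2$. Now let $S_1\to1$.

To bound the initial error, note that $S_j=e^{\delta_j^*}E[a_jp_0(\delta^*)]$. Thus

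$$e^{\delta_j^0-\delta_j^*}=\frac{E[a_jp_0(\delta^*)]}{E[a_j]}.\tag{11}$$

In the bounded case, $a_j\ge e^{-R}E[a_j]$, so (11) is at least $e^{-R}S_0$.

In the normal case, weighting by $a_j/E[a_j]$ preserves the covariance matrix of $\mu$ and shifts the mean of each $\mu_k$ by $\operatorname{cov}(\mu_j,\mu_k)\le R$. Such a shift multiplies $p_0$ by at least $e^{-R}$. So (11) is again at least $e^{-R}S_0$. In both cases, $\|\delta^*-\delta^0\|\le R+\log(1/S_0)$.

Finally, relabeling alternative $k$ as the outside good replaces $(\delta_j,\mu_j)$ with $(\delta_j-\delta_k,\mu_j-\mu_k)$. This preserves the bound $R$, and the largest share is at least $1/(J+1)$. The original mean utilities are differences of the relabeled ones. The relabeled errors all lie in $[0,\epsilon]$, so their differences are at most $\epsilon$ in absolute value. *Q.E.D.*

**PROOF OF PROPOSITION 4:** For $\epsilon_{\rm in}\le1/4$, we have $e^{\epsilon_{\rm in}}-1\le1.14\,\epsilon_{\rm in}$. Theorem 2(iii) then gives $e(\delta^+)\le1.3\,\epsilon_{\rm in}^2<0.1$. Hence

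$$D^+:=\|\delta^+-\delta^*\|=-\log(1-e(\delta^+))\le2\epsilon_{\rm in}^2 .$$

Let $\pi_i$ be the weight of type $i$, and let $\nu_{ij}=\partial_\theta\mu_{ij}$. With $\gamma_0=0$, the equations $\nabla s\,\gamma+\partial_\theta s=0$ are the normal equations for minimizing

$$\sum_i\sum_{0\le j<k\le J}\pi_ip_{ij}p_{ik}\,(\gamma_j-\gamma_k+\nu_{ij}-\nu_{ik})^2 .$$

We use a standard consequence of Cramer's rule and the Cauchy–Binet formula (Ben-Tal and Teboulle (1990)). The solution of a weighted least squares problem of full column rank is an average of the solutions of its nonsingular square subsystems. Each subsystem has weight proportional to its squared determinant times the product of its row weights.

Here the rows are the edges of a multigraph on $\{0,\dots,J\}$. The nonsingular subsystems are its spanning trees, and their determinants are $\pm1$. A tree's solution does not depend on $\delta$. It has norm at most $JK$, because each coordinate is a sum of at most $J$ differences $\nu_{ij}-\nu_{ik}$. This proves $\|\gamma\|\le JK$.

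Moving from $\delta^+$ to $\delta^*$ raises each mean utility by an amount in $[0,D^+]$. Each $p_{ij}$ therefore changes by a factor in $[e^{-D^+},e^{D^+}]$, and each tree weight by a factor in $[e^{-2JD^+},e^{2JD^+}]$. The two normalized distributions over trees differ in total variation by at most $1-e^{-4JD^+}\le4JD^+$. The two averages thus differ by at most $2JK\cdot4JD^+\le16J^2K\epsilon_{\rm in}^2$. *Q.E.D.*

**PROOF OF THEOREM 5:** Set $m=N+1$, $\eta=1/(200N^3)$, and $\alpha=\eta/(2m)$.

*Step 1: Hiding an atom.* Let $z_1,\dots,z_r\ge1$, with $0\le r\le N$. Let $\mathcal V$ be the span of the functions $1$, $(b+z_t)^{-1}$, and $(b+z_t)^{-2}$, $t\le r$, of $b\in[0,1]$. We claim that some probability measure on $[0,1]$ has mass at least $\eta$ at zero and gives every $f\in\mathcal V$ the same integral as the uniform distribution.

Let $f\in\mathcal V$ be nonnegative. Then

$$f(b)=\frac{Y(b)}{\prod_t(1+b/z_t)^2}$$

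for a polynomial $Y$ of degree at most $2N$ that is nonnegative on $[0,1]$. On the interval $[0,1/(2N)]$, the denominator is less than 3. Let $\bar Y$ be the maximum of $Y$ on that interval. The Markov brothers' inequality gives $|Y'|\le16N^3\bar Y$ there. So $Y\ge\bar Y/2$ on a subinterval of length $1/(32N^3)$, and

$$\int_0^1f\ \ge\ \frac{\bar Y}{192N^3}\ \ge\ \eta f(0).$$

The functional $f\mapsto\int_0^1f-\eta f(0)$ is therefore positive on $\mathcal V$, which contains the constants. By the Hahn–Banach and Riesz theorems, it is represented by a positive measure on $[0,1]$ of mass $1-\eta$. Adding mass $\eta$ at zero proves the claim.

*Step 2: The markets.* There are $N+2$ layers, each with $m$ products. Each product in layer $\ell$ has its own group of consumers, of mass $\omega_\ell$, and has observed share $\alpha\omega_\ell$. The masses satisfy $\omega_{\ell+1}=\alpha\omega_\ell/(2m)$ and $m\sum_\ell\omega_\ell=1$. One product $k_\ell$ in each layer will be called *special*. The product $k_1$ is fixed in advance.

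We now specify the weights $a_j$; those not mentioned are zero.

- A consumer in a layer 1 group gives her own product weight 1, except that the weight is $e^{-G}$ in the group of $k_1$. The number $G>0$ is fixed in Step 4 and depends only on $N$.
- A group in layer $\ell\ge2$ consists of $m$ equal subgroups, indexed by the products $k$ of layer $\ell-1$. A consumer in subgroup $k$ gives weight 1 to her own product and to every product of layer $\ell-1$ other than $k$. She gives $k$ a random weight $b\in[0,1]$, which is initially uniform.

To *complete* layer $\ell\ge2$, we choose $k_\ell$ and modify the group of every nonspecial product in that layer. In subgroup $k_{\ell-1}$ of each such group, we replace the law of $b$ by one with mass at least $\eta$ at zero.

*Step 3: Answering the queries.* For each query $\delta$ and each layer, designate as *leader* one product with the largest $\delta_j$ in that layer. Write $w=e^\delta$.

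Suppose that $k$ is not a leader in some query. At that query, the logit denominator in any subgroup $k$ equals $w_k(b+z)$ with $z\ge1$, because the leader has weight one. Each choice probability in the subgroup is an affine function of $(b+z)^{-1}$. The subgroup's contribution to $s$ and $\nabla s$ thus depends on the law of $b$ only through the integrals of $(b+z)^{-1}$ and $(b+z)^{-2}$. By Step 1, applied to each group separately, we can complete layer $\ell$ without changing the answers to at most $N$ queries in which $k_{\ell-1}$ is not a leader.

When query $t$ arrives, proceed as follows.

1. Choose $k_{t+1}$ to be a product that is not a leader in queries $1,\dots,t$. This is possible because $m>N$.
2. Complete layer $t+1$ while preserving the answers to queries $1,\dots,t-1$. This is possible because $k_t$ is not a leader in those queries.
3. Answer query $t$ according to the current distribution.

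After $N$ queries, only layer $N+2$ is incomplete, and $k_{N+1}$ has never been a leader. We can therefore complete the last layer with either its first or its second product as special, preserving all $N$ answers. The algorithm returns the same output in these two markets.

*Step 4: The solutions.* Consider either market. For a product $j$ in layer $\ell$, let $o_j$ be the probability that a member of its own group buys it. All other buyers of $j$ belong to layer $\ell+1$, whose total mass is at most $\alpha\omega_\ell/2$. Since $o_j\le w_j$, the point $\delta^0=\log(\alpha/2)\mathbf 1$ is a lower point.

At any lower point, $o_j\le\alpha\le1/2$. In layer 1, this gives $w_j\le1$ for nonspecial products and $w_{k_1}\le e^G$. In later layers, it gives $w_j\le1+\sum_kw_k$, with the sum over the preceding layer. So every lower point satisfies

$$w_j\le e^G(m+1)^{N+1}\quad\text{for all }j.\tag{12}$$

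Hence $\delta^*$ exists, and $\delta^*\ge\delta^0$. From now on, $w=e^{\delta^*}$. At this point, $\alpha/2\le o_j\le\alpha$ for all $j$.

Let $j$ be nonspecial in layer $\ell\ge2$. A fraction at least $\eta/m=2\alpha$ of its group gives weight zero to $k_{\ell-1}$. Writing $Z$ for the sum of $w_k$ over the nonspecial products of layer $\ell-1$, we obtain

$$\alpha\ge o_j\ge\frac{2\alpha w_j}{1+w_j+Z}.$$

Thus $w_j\le1+Z$. By induction, nonspecial products in layer $\ell$ have $w_j\le m^{\ell-1}$.

The group of the special product $k_\ell$, $\ell\ge2$, was not modified. Its weight on $k_{\ell-1}$ is below $\alpha/4$ with probability at most $\alpha/4$. Therefore

$$\frac\alpha2\le o_{k_\ell}\le\frac\alpha4+\frac{4w_{k_\ell}}{\alpha w_{k_{\ell-1}}},$$

so $w_{k_\ell}\ge(\alpha^2/16)\,w_{k_{\ell-1}}$. In layer 1, $w_{k_1}\ge e^G\alpha/2$.

Define $G$ by

$$e^G\,\frac\alpha2\Big(\frac{\alpha^2}{16}\Big)^{N+1}=e^3m^{N+1}.$$

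The mean utility of the first product in the last layer then differs by at least 3 between the two markets. The common output is at distance greater than one from at least one of the two solutions. Finally, $G=O(N\log N)$, so (12) gives $\|\delta^*-\delta^0\|\le CN\log N$. *Q.E.D.*

**PROOF OF THEOREM 6:** Let $\Phi$ be the right side of (7). Each component is a convex combination of moderate functions, with weight $1-\beta$ on the constant zero. It is therefore moderate, and its gradient sums to at most $\beta$. So $\Phi$ is a monotone contraction with a fixed point $v^*$. The scalar equation for $\underline v$ has a unique solution for the same reason.

The bounds on $U$ give

$$\Phi(\underline v\mathbf 1)\ge\underline v\mathbf 1,\qquad\Phi\big((\underline v+\Delta)\mathbf 1\big)\le(\underline v+\beta\Delta)\mathbf 1\le(\underline v+\Delta)\mathbf 1 .$$

Hence $\underline v\mathbf 1\le v^*\le(\underline v+\Delta)\mathbf 1$, and Theorem 2 gives (i).

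By Theorem 2(i), the exact and computed values of every type lie in $[\underline v,\underline v+\Delta]$. The static problem in period $t$ therefore has heterogeneity at most $R+\Delta$, and Theorem 3 gives (ii). *Q.E.D.*

**PROOF OF THEOREM 7:** For each model, we verify that $\Phi$ has moderate components and row sums below one, and that for every product,

$$p_j\le e^{u_j},\qquad p_0\le e^{-u_j}.\tag{13}$$

*Perfect foresight.* Define $W_t=V_1+(1-\beta)\sum_{k=2}^tV_k$. Collecting exponents gives $p_{jt}=e^{u_{jt}-W_t}$ and $p_0=e^{-W_H}$.

Let $\tilde V_t=\tau_tV_t$. Since $\tau_{t+1}=\beta\tau_t$,

$$\tilde V_t=\tau_t\log\Big(e^{\tilde V_{t+1}/\tau_t}+\sum_je^{\mu_{jt}}e^{x_{jt}/\tau_t}\Big).$$

We have $\tau_t\ge1$ for $t\le H$. Backward induction from $\tilde V_{H+1}=0$, using Lemma 1 with $\kappa=1/\tau_t$, shows that each $\tilde V_t$ is moderate in $x$ and has gradient sum below one. Next,

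$$\tau_tW_t=\beta^{t-1}\tilde V_1+(1-\beta)\sum_{k=2}^t\beta^{t-k}\tilde V_k,$$

and these weights sum to one. So $\tau_tW_t$ has the same two properties. Finally,

$$\Phi_{jt}=\tau_t\log S_{jt}-\tau_t\log E\big[e^{\mu_{jt}}e^{-(\tau_tW_t)/\tau_t}\big],$$

and Lemma 1 with $\kappa=-1/\tau_t$ shows that $\Phi_{jt}$ has them too.

All $V_t$ are nonnegative, so $0\le W_t\le W_H$. Also $V_k\ge\beta^{t-k}V_t$ for $k\le t$, which gives $W_t\ge V_t\ge u_{jt}$. This proves (13).

*Nested logit.* By Lemma 1, $I_g/\lambda$ is moderate in $x$ (take $\kappa=1$), and so is $V/\lambda$ (take $\kappa=\lambda$). The gradient of $V/\lambda$ sums to less than one. For $j$ in nest $g$,

$$\Phi_j=\log S_j-\log E\Big[e^{\mu_j/\lambda}\exp\Big(-(1-\lambda)\frac{I_g}\lambda-\lambda\frac V\lambda\Big)\Big].$$

So $\Phi_j$ is moderate and has gradient sum below one. The inequalities $u_j\le I_g\le V$ and $V\ge0$ give (13).

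*Conclusion.* The first inequality in (13) shows that (6) is a lower point. At any lower point, the second inequality gives

$$S_0\le E[p_0]\le e^{-\delta_j}E[e^{-\mu_j}],$$

so $\delta_j-\delta_j^0\le\Lambda$. The lower points are bounded above, and a solution exists. In the coordinates $x$, the initial error is at most $\beta^{1-H}\Lambda$ under perfect foresight and at most $\Lambda/\lambda$ under nested logit. In both models, errors in $\delta$ are no larger than errors in $x$. Theorem 2 completes the proof. *Q.E.D.*
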